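# A Short Proof That the Projected Numerical Delta Method Computes the Efficient Influence Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Laan, Carone and Luedtke (2015) showed that the efficient influence function in a general statistical model is the limit of a difference quotient along the Kullback-Leibler projection of a contaminated distribution. Their theorem has a general form and a form with concrete conditions. We prove both without using any outside result. For the concrete form, one line of inequalities replaces two auxiliary theorems and two imported inequalities. It also closes a gap in the original argument and gives an explicit error bound. For the general form the gain is only in length: our proof condenses the known one and rests on the same idea.

## 1 Introduction

Let $O$ be a random variable whose distribution belongs to a model $\mathcal M$, and let $\Psi:\mathcal M\to\mathbb R$ be a pathwise differentiable parameter (Bickel et al., 1997). Write $Pf=\int f\,dP$. For $P\in\mathcal M$, the tangent space $T(P)\subset L^2_0(P)$ is the closed linear span of the scores of a given class of paths through $P$. The efficient influence function $D^*(P)$ is the gradient of $\Psi$ that lies in $T(P)$. It is assumed to have a bounded version defined at every point. Given $P^0\in\mathcal M$, the second-order remainder is defined by

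$$R_2(P,P^0)=\Psi(P)-\Psi(P^0)+P^0D^*(P).\tag{1}$$

Efficient estimators are built from the values $D^*(P^0)(o)$ at an initial estimate $P^0$, and these can be hard to derive by hand. For nonparametric models, Frangakis et al. (2015) obtained them by numerical differentiation toward a point mass. Luedtke et al. (2015) and Ichimura and Newey (2015) smoothed the point mass.

Van der Laan, Carone and Luedtke (2015), hereafter VCL, reached general models by projecting the perturbed distribution back onto the model. Their main result is their Theorem 1, and their Theorem 4 is its form with concrete conditions. They pass from the first to the second by means of four further results:

1. a continuity theorem for $D^*$ (their Theorem 2);
2. a Kullback-Leibler rate for the projection (their Theorem 3);
3. a bound on the second moment of a log-likelihood ratio by its first moment, taken from van der Laan et al. (2004);
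4. a comparison of Kullback-Leibler divergence with $L^2$ distance.

The closest later work is Carone et al. (2019), which contains the shortest proof of the general form that we know. Its preprint also treats continuity and rate in separate theorems, and its rate theorem assumes that the projected density ratio is bounded away from zero as well as infinity. Our comparison is with the main text of that preprint. According to Jordan et al. (2022), the journal version also gives an order for the finite-difference error, so we claim no novelty for the order obtained below.

The contribution of this article is a proof that needs none of the four results, and no lower bound on the density. It applies the inequality $\log x\le 2(\sqrt x-1)$ directly under the perturbed distribution, so that no logarithm is ever squared. This device is classical in the Hellinger analysis of maximum likelihood (van de Geer, 1993; van der Vaart, 1998, proof of Lemma 5.35). The identity behind the general form is due to VCL.

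### 1.1 Organization of article

Section 2 describes the method. Section 3 contains the whole proof of both forms of the theorem. Sections 4 and 5 give examples concerning the hypotheses, and the proof does not depend on them. Section 6 is a discussion.

## 2 Numerical method for calculating the efficient influence function

Fix $P^0\in\mathcal M$ and a point $o$. The norm and inner product of $L^2(P^0)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

### 2.1 Step I: Perturb $P^0$ toward the observation

Let $\Delta=\Delta_{\lambda,o}$ be a probability distribution concentrated near $o$. It is dominated by $P^0$ when $\lambda>0$, and it is the point mass at $o$ when $\lambda=0$. Put

$$P_\epsilon=P^0+\epsilon(\Delta-P^0).$$

The bandwidth $\lambda$ may be fixed or may depend on $\epsilon$. We suppress it in the notation.

### 2.2 Step II: Map the perturbation into the model

Choose $\tilde P_\epsilon\in\mathcal M$. The main choice is the maximum likelihood estimator (MLE)

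$$\tilde P_\epsilon\in\arg\max_{P\in\mathcal M(P^0)}P_\epsilon\log\frac{dP}{dP^0},\tag{2}$$

which is assumed to exist. Here $\mathcal M(P^0)\subset\mathcal M$ contains $P^0$ and is dominated by it.

When we speak of a score $S$ at the MLE, we mean that its path $\{Q_t:|t|<t_0\}$, with $Q_0=\tilde P_\epsilon$, lies in $\mathcal M(P^0)$ and permits differentiation under the integral:

$$\frac{d}{dt}P_\epsilon\log\frac{dQ_t}{dP^0}\Big|_{t=0}=P_\epsilon S.\tag{3}$$

VCL use this convention tacitly in the first step of their proof. Section 5 shows that their assertion about the MLE is false without it.

### 2.3 Step III: Form the difference quotient

For $\epsilon\ne0$, compute

$$A_\epsilon=\frac{\Psi(\tilde P_\epsilon)-\Psi(P^0)}{\epsilon}.$$

We abbreviate $D=D^*(P^0)$, $D_\epsilon=D^*(\tilde P_\epsilon)$ and $R_\epsilon=R_2(\tilde P_\epsilon,P^0)$. The aim is to show that $A_\epsilon$ approximates $D(o)$.

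## 3 Main theorem on the validity of the method

We give the argument first and record its conclusion afterwards.

Take $P=\tilde P_\epsilon$ in (1), and substitute $P^0=P_\epsilon-\epsilon(\Delta-P^0)$ in the last term. This gives

$$A_\epsilon=(\Delta-P^0)D_\epsilon+\frac{R_\epsilon-P_\epsilon D_\epsilon}{\epsilon}.\tag{4}$$

So if $P_\epsilon D_\epsilon=0$ and $R_\epsilon=o(\epsilon)$, then $A_\epsilon$ has the same limit as $(\Delta-P^0)D_\epsilon$.

For the MLE, the derivative (3) is taken at a maximum, so $P_\epsilon S=0$ for every score $S$. This covers the case in which $D_\epsilon$ is a score. If instead $w=dP_\epsilon/d\tilde P_\epsilon\in L^2(\tilde P_\epsilon)$, then $\{f\in L^2(\tilde P_\epsilon):P_\epsilon f=0\}=w^\perp$ is a closed subspace containing every score. It therefore contains $D_\epsilon\in T(\tilde P_\epsilon)$.

This proves every assertion of the following theorem, which is Theorem 1 of VCL.

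**Theorem 1** *Let $\lambda=\lambda(\epsilon)\ge0$, and assume the following.*

**Estimating equation:** *$P_\epsilon D_\epsilon=0$ for all small $\epsilon$. For the MLE (2), it is enough that $D_\epsilon$ be a score at $\tilde P_\epsilon$, or that $dP_\epsilon/d\tilde P_\epsilon\in L^2(\tilde P_\epsilon)$.*

**Negligible remainder:** *$R_\epsilon=o(\epsilon)$.*

**Continuity:** *$(\Delta-P^0)D_\epsilon\to D(o)$ as $\epsilon\to0$.*

*Then*

$$D^*(P^0)(o)=\lim_{\epsilon\to0}A_\epsilon.$$

*If $\lambda>0$ is fixed and the conditions hold with $\Delta_{\lambda,o}D$ in place of $D(o)$, then $A_\epsilon\to\Delta_{\lambda,o}D$. If this is so for every small $\lambda>0$, and $\Delta_{\lambda,o}D\to D(o)$ as $\lambda\to0$, then*

$$D^*(P^0)(o)=\lim_{\lambda\to0}\lim_{\epsilon\to0}A_\epsilon.$$

### 3.1 The main theorem under concrete conditions

In this subsection $\lambda>0$ and $P_\epsilon$ is a probability distribution. The latter holds for $0\le\epsilon\le1$, and also for negative $\epsilon$ with $|\epsilon|\,d\Delta/dP^0\le1$. The next result is Theorem 4 of VCL, with explicit constants.

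**Theorem 2** *Let $\tilde P_\epsilon$ be the MLE (2), and suppose that its density $p=d\tilde P_\epsilon/dP^0$ is at most $M$. Let $\|d\Delta/dP^0\|\le r=r(\lambda)<\infty$. Assume the following.*

**Estimating equation:** *as in Theorem 1.*

**Quadratic remainder:** *$|R_\epsilon|\le C\|p-1\|^2$.*

**Lipschitz influence function:** *$\|D_\epsilon-D\|\le C\|p-1\|$.*

*Then, with $B=2(1+\sqrt M)$,*

$$\|p-1\|\le B|\epsilon|r\qquad\text{and}\qquad|A_\epsilon-\Delta D|\le C(B+B^2)|\epsilon|r^2.\tag{5}$$

*In particular, suppose that $M$ and $C$ do not depend on $\epsilon$. For fixed $\lambda$, we have $A_\epsilon\to\Delta_{\lambda,o}D$. For $\lambda=\lambda(\epsilon)$ such that $\epsilon r(\lambda)^2\to0$ and $\Delta_{\lambda,o}D\to D(o)$, we have $A_\epsilon\to D^*(P^0)(o)$.*

**Proof:** Put $h=d\Delta/dP^0-1$ and $u=\sqrt p-1$. Then $\|h\|^2=\|d\Delta/dP^0\|^2-1\le r^2$. Also $2P^0u=-\|u\|^2$, because $P^0(1+u)^2=1$.

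The distribution $P^0$ is a candidate in (2) with criterion value zero, and $\log p\le2u$. Hence

$$0\le P_\epsilon\log p\le2P_\epsilon u=-\|u\|^2+2\epsilon\langle h,u\rangle\le\|u\|\,\bigl(2|\epsilon|r-\|u\|\bigr).\tag{6}$$

Thus $\|u\|\le2|\epsilon|r$. Since $|p-1|\le(1+\sqrt M)|u|$, the first bound in (5) follows.

Next, $P^0D=0$ gives $\Delta D=\langle h,D\rangle$. By (4), the estimating equation and the first bound,

$$|A_\epsilon-\Delta D|=\Bigl|\langle h,D_\epsilon-D\rangle+\frac{R_\epsilon}{\epsilon}\Bigr|\le r\cdot CB|\epsilon|r+CB^2|\epsilon|r^2.$$

This is the second bound, and both limits follow from it. □

Our statement makes two points of VCL's wording explicit. First, their bound on $R_2$ is read as a bound on its absolute value. Second, $\tilde P_\epsilon$ is the MLE, as it is in their proof. The rate fails for arbitrary solutions of the estimating equation, since for constant $\Psi$ every distribution is a solution. The bound (6) itself needs only $P_\epsilon\log p\ge0$.

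### 3.2 The Kullback-Leibler rate as a by-product

The Kullback-Leibler rate was not needed above, but it follows in one line. Let $0<\epsilon<1$. From $P_\epsilon\log p\ge0$ and (6),

$$(1-\epsilon)P^0(-\log p)\le\epsilon\,\Delta\log p\le2\epsilon\,\Delta u\le2\epsilon r\|u\|\le4\epsilon^2r^2.$$

This is the conclusion of Theorem 3 of VCL, obtained with no upper or lower bound on $p$.

## 4 Example I: The order of the error bound is attained

We use the integrated squared density, a standard test case (see Ichimura and Newey, 2015). Let $P^0$ be uniform on $(0,1)^d$, let $\mathcal M$ consist of all distributions on that cube with a bounded density $p$, and let $\Psi(P)=\int p^2$. Then

$$D^*(P)=2\{p-\Psi(P)\},\qquad D=0,\qquad R_2(P,P^0)=-\|p-1\|^2.$$

Let $\Delta$ be uniform on a subcube of side $2\lambda$ centered at $o$, so that we may take $r^2=(2\lambda)^{-d}$. The MLE over $\mathcal M$ is $P_\epsilon$ itself. For $0<\epsilon\le r^{-2}$, the hypotheses of Theorem 2 hold with $M=2$ and $C=4$, and

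$$A_\epsilon=\epsilon\|h\|^2=\epsilon(r^2-1).$$

So the order in (5) is attained. Along $\epsilon=r^{-2}\to0$ we get $A_\epsilon\to1\ne D(o)$. The condition $\epsilon r^2\to0$ therefore cannot be weakened to boundedness.

## 5 Example II: Densities that are not uniformly bounded below

Let $P^0$ be uniform on $(0,1)$ and let $s(x)=2x-1$. Put $g_0=0$, and $g_\theta(x)=\theta^{-8}e^{-x/\theta^8}$ for $\theta\ne0$. Let $\mathcal M=\mathcal M(P^0)$ consist of the densities

$$p_\theta=\exp(\theta s-g_\theta)/c(\theta),\qquad|\theta|<\theta_0,$$

where $c(\theta)$ is the normalizing constant and $\theta_0$ is small.

For $g\ge0$ we have $(1-e^{-g})^2\le\min(1,g)\le\sqrt g$, and $P^0\sqrt{g_\theta}\le2\theta^4$. Hence $\|1-e^{-g_\theta}\|=O(\theta^2)$. It follows that $c(\theta)=1+O(\theta^2)$ and that $p_\theta=1+\theta s+O(\theta^2)$ in $L^2(P^0)$. The densities are uniformly bounded above, and the score at $\theta=0$ is $s$, both pointwise and in $L^2(P^0)$. On the other hand, $P^0g_\theta\to1$ and $P^0g_\theta^2\to\infty$ as $\theta\to0$.

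### 5.1 The second-moment inequality fails

As $\theta\to0$,

$$P^0(-\log p_\theta)\to1,\qquad P^0(\log p_\theta)^2\to\infty.$$

So there is no inequality $P^0(\log p)^2\le K\,P^0(-\log p)$ with $K$ depending only on an upper bound for $p$. VCL invoke such an inequality in proving their Theorem 3, on which their Theorem 4 rests. Sections 3.1 and 3.2 show that the conclusions of both theorems hold nonetheless.

### 5.2 Convention (3) cannot be omitted

Take $\Psi(P)=Ps$. The score at each $\theta$ is bounded, the efficient influence function is a multiple of it, and $D=s$.

Let $\Delta$ be uniform on $(o-\lambda,o+\lambda)\subset(0,1)$, and let $0<\epsilon\le1/2$. Since $P_\epsilon\ge P^0/2$,

$$P_\epsilon\log p_\theta\le|\theta|-\tfrac12P^0g_\theta-\log c(\theta).$$

The right side tends to $-1/2$ as $\theta\to0$ through nonzero values. For $\theta_0$ small enough, the MLE is therefore $P^0$ for all such $\epsilon$ and $\lambda$.

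Now $D_\epsilon=s$ is a score in the pointwise and $L^2$ senses, and $dP_\epsilon/d\tilde P_\epsilon$ is bounded. Moreover, $R_\epsilon=0$ and $(\Delta-P^0)D_\epsilon=D(o)$. Yet $A_\epsilon=0$, which differs from $D(o)$ unless $o=1/2$.

## 6 Discussion

The validity of the method comes from the identity (4) and two comparisons of likelihoods. Comparing the MLE with its neighbors gives the estimating equation. Comparing it with $P^0$ gives (6), which controls the remainder and the continuity term together.

The substantive simplification is the second comparison, which removes the four intermediate results listed in Section 1. For Theorem 1 taken alone, we have not found an argument simpler in substance than that of VCL and Carone et al. (2019). Identity (4) suggests why there is little room for one. Under the remainder and continuity conditions, the conclusion is equivalent to $P_\epsilon D_\epsilon=o(\epsilon)$, so the hypotheses already come very close to restating it.
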